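# Score Matching with Frozen Weights for Multi-Subspace Multi-Modal Data: Error Bounds and Curvature at Every Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixture of low-rank mixture of Gaussian (MoLR-MoG) model has been analyzed at one noise level, with the means and covariance factors trained and the weights held fixed. Its score-matching loss is known to be locally strongly convex when the modes barely overlap. Yet this is the regime in which score matching usually loses the most against maximum likelihood. We ask how much it can lose once the weights are frozen.

We prove that the loss is bounded in terms of the number $m$ of modes and the smallest weight alone. At every configuration, the Hessian, scaled by the largest variance, dominates the Fisher information up to such a factor. The factor does not depend on the separation, diameter, dimension, ranks or noise level. Likewise, the score error controls the squared Hellinger distance on an explicit neighborhood of the target. For equal weights and a shared covariance, the worst factor is $e^{\Theta(m)}$, because overlapping modes can imitate a change of weights by moving their means. For arbitrary covariances it is at most $e^{\mathrm{poly}(m)}$. The main tool is a dimension-free stability theorem for signed sums of Gaussians.

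## 1 Introduction

Image data are often described as a union of low-dimensional pieces, each with several modes. Yang et al. (2026) formalize this by the MoLR-MoG model, which places a mixture of low-rank Gaussians on each of $K$ subspaces. Their analysis has two distinctive features: the loss is taken at a fixed noise level, and the mixture weights are not trained. They obtain local strong convexity when the modes are well separated or when an overlap factor is below a threshold. In their analysis, overlap is the obstacle.

In the statistical theory of score matching, the obstacle is separation. Moving mass between distant modes changes the density but hardly changes the score (Song and Ermon, 2019; Wenliang and Kanagawa, 2020). The curvature of the loss can therefore be arbitrarily small relative to the Fisher information (Koehler et al., 2023).

Freezing the weights removes this particular direction, but others might replace it. A mixture can contain distant groups of heavily overlapping modes, and such a group can produce complicated changes of the density through its means and factors. Low-rank modes also become arbitrarily thin as the noise decreases, and may cross one another. This suggests two questions.

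*With frozen weights, does the score at a single noise level detect every small change that the likelihood detects, uniformly over the geometry of the modes?*

*If so, how large is the worst-case loss?*

### 1.1 Our Contribution

**An Error Bound at a Single Noise Level.** The squared Hellinger distance is at most a constant times the score error (Theorem 5.3). Apart from the unit of length, the constant depends only on $m$ and the smallest weight. For equal weights, the bound holds whenever the total variation distance is at most $0.99/m$, and this radius cannot be raised to $1/m$.

**Curvature at Every Overlap.** The Hessian dominates the Fisher information up to the same constant (Theorem 6.1). There is no separation or overlap condition. The means, factors and encoders may all be trained, and the subspaces may intersect.

**The Worst Case Is Exponential in the Number of Modes.** For equal weights and a shared covariance, we prove an upper bound $e^{O(m)}$ and a lower bound $e^{m/14}$ (Theorem 6.3). For arbitrary covariances, our upper bound is $\exp(O(m^{24}))$. We do not claim that this exponent is sharp.

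## 2 Related Work

**Score Matching versus Maximum Likelihood.** Koehler et al. (2023) relate the efficiency of score matching to Poincaré and log-Sobolev constants restricted to the model class. We use their viewpoint and bound a restricted Poincaré constant for a class whose unrestricted constant is unbounded. The usual remedy for multi-modality is to use many noise levels. For a shared covariance, Qin and Risteski (2024) obtain bounds for an annealed loss that are polynomial in the dimension and the diameter of the means. Lütke Schwienhorst et al. (2026) and Dennehy et al. (2026) study how diffusion losses recover mixture weights. Our bounds use one noise level and involve neither the dimension nor the diameter.

**Optimization for Gaussian Mixtures.** Shah et al. (2023) analyze gradient descent on the denoising loss for spherical mixtures with known weights. For more than two modes, they assume separation and a warm start. Tyurin (2026) studies global convergence for the reverse Fisher divergence. The closest work is Yang et al. (2026), who train low-rank factors and treat overlap as a perturbation of a block-diagonal Hessian.

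**Signed Sums of Gaussians.** Doss et al. (2023) compare statistical distances with moment differences for bounded location mixtures. Liu and Moitra (2022) prove a comparison of this kind, called strong observability, for well-conditioned mixtures with polynomial coefficients. We need an estimate that is uniform over all means and covariances.

Our proof borrows four ideas:

- Turán's power sum argument (Turán, 1984).
- The zero count and sign-matching test functions of Kalai et al. (2010).
- Wronskian estimates for sums of exponentials of polynomials, in the spirit of Voorhoeve et al. (1975).
- The distinction between spectral, Frobenius and mean separation from robust clustering (Bakshi and Kothari, 2020; Diakonikolas et al., 2020).

## 3 Preliminaries

We fix a time $t$ and write the forward process as $x_t\mid x_0\sim\mathcal N(s_tx_0,\gamma_t^2I)$, with $s_t,\gamma_t>0$. The letters $C,c$ denote positive absolute constants that may change between lines. We use $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ and $\mathrm{Hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

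### 3.1 MoLR-MoG Modeling with Frozen Weights

The noised model on $\mathbb R^d$ is

$$
p_\theta=\sum_{l=1}^m\pi_l\varphi_l,\qquad \varphi_l=\mathcal N\big(s_t\mu_l,\ s_t^2U_lU_l^\top+\gamma_t^2I\big),\qquad \theta=(\mu_l,U_l)_{l\le m}.
$$

The weights $\pi_l\ge\pi_{\min}>0$ are fixed, and the factors $U_l$ have any rank. The target is $p^*=p_{\theta^*}$, with modes $\varphi_l^*$.

Taking $m=n_k$ gives the $k$-th latent expert of Yang et al. (2026). Taking $m=\sum_kn_k$, with weights $\pi_{k,l}/K$, means $A_k\mu_{k,l}$ and factors $A_kU_{k,l}$, gives the whole mixture of experts in the ambient space.

The score-matching loss and the Fisher information are

$$
\mathcal L(\theta)=\mathbb E_{p^*}\|\nabla\log p_\theta-\nabla\log p^*\|^2,\qquad
\mathcal I=\mathbb E_{p^*}\big[\nabla_\theta\log p_\theta\,\nabla_\theta\log p_\theta^\top\big]_{\theta=\theta^*}.
$$

We use the exact score of $p_\theta$. It agrees with the closed form of Yang et al. when each $U_l$ has orthonormal columns.

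Let $\Lambda$ be the largest eigenvalue of any covariance under consideration. It fixes the unit of length. For orthonormal factors, $\Lambda=s_t^2+\gamma_t^2$, which equals $1$ in the variance-preserving process.

### 3.2 Overlap and Clusters

Let $\varphi_1,\dots,\varphi_n$ be nondegenerate Gaussian densities. The *overlap* of two of them is $\int\min(\varphi_i,\varphi_j)$. Join $i$ and $j$ when their overlap is at least $\eta$, and call the connected components *$\eta$-clusters*.

A *quadratic sum* is a function $g=\sum_lq_l\varphi_l$, where the $q_l$ are real polynomials of degree at most two. For an index set $S$, write $g_S=\sum_{l\in S}q_l\varphi_l$ and call $\int g_S$ the *mass* of $S$. Differences of mixtures and derivatives of $p_\theta$ in $\theta$ are both quadratic sums.

## 4 Stability of Cluster Masses

When modes nearly coincide, the coefficients of a signed sum can be arbitrarily large compared with its $L^1$ norm. A small overlap between two clusters therefore does not immediately prevent their contributions from canceling. The next theorem rules this out below a threshold that depends only on the number of terms.

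**Theorem 4.1 (Stability of Cluster Masses).** *Every quadratic sum of $n$ Gaussians, in any dimension, satisfies*

$$
\sum_{S}\Big|\int g_S\Big|\le B_n\|g\|_1,
$$

*where $S$ runs over the $\eta_n$-clusters and the constants are as follows.*

1. *If all covariances coincide, $\eta_n=e^{-82n}$ and $B_n=2$.*
2. *In general, $\eta_n=e^{-Cn^{24}}$ and $B_n=e^{Cn^{12}}$, for an absolute constant $C\ge82$.*

*Proof Overview.* For a shared covariance, Gaussian averages of $g_S$ around a point form an exponential sum in the averaging variance. Turán's argument then confines $g_S$ to distance $O(\sqrt n)$ from its means (Appendix A). In general, we split the sum at spectral gaps between covariances, then at Frobenius gaps, and finally at gaps between means. Each step reduces to an estimate on the line (Appendix B).

## 5 An Error Bound at a Single Noise Level

Theorem 4.1 yields a Poincaré inequality for perturbations that move no mass between clusters.

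**Lemma 5.1 (Restricted Poincaré Inequality).** *Let $\bar p=\sum_{l\le n}w_l\varphi_l$ be a Gaussian mixture with weights at least $w_{\min}>0$. Let $g$ be a quadratic sum of the same Gaussians in which every $\eta_n$-cluster has mass zero. Then $f=g/\bar p$ satisfies*

$$
\int f^2\bar p\le\frac{20nB_n^2}{\eta_nw_{\min}^2}\,\Lambda\int\|\nabla f\|^2\bar p .
$$

We define $\Gamma_m=160mB_{2m}^2/\eta_{2m}$. Thus

$$
\Gamma_m\le e^{Cm}\ \text{ for a shared covariance},\qquad \Gamma_m\le e^{Cm^{24}}\ \text{ in general}.
$$

**Assumption 5.2 (Correct Allocation).** At least one of the following holds.

- (a) Each $\varphi_l$ has overlap at least $e^{-m}$ with $\varphi_l^*$.
- (b) All weights equal $1/m$, and $\mathrm{TV}(p_\theta,p^*)\le0.99/m$.

This assumption compares the fit with the target. It places no restriction on the positions of the target's modes.

**Theorem 5.3 (Error Bound).** *Under Assumption 5.2,*

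$$
\mathrm{Hel}^2(p_\theta,p^*)\le\frac{\Gamma_m}{\pi_{\min}^2}\,\Lambda\,\mathcal L(\theta).
$$

*The shared-covariance value of $\Gamma_m$ applies when all $2m$ covariances coincide.*

Within this neighborhood, any rate for the score error at one noise level is therefore also a rate for the squared Hellinger error of the noised density.

Some allocation condition is necessary. Take $m\ge3$ equal weights and unit variances. Place $(m-1,1)$ target modes and $(m-2,2)$ fitted modes at two points. As the points move apart, $\mathcal L\to0$ while the total variation increases to $1/m$.

A simpler argument gives a polynomial constant with a worse power of the loss. So the large constant $\Gamma_m$ matters only at high accuracy.

**Proposition 5.4.** *If each $\varphi_l$ has overlap at least $1/2$ with $\varphi_l^*$, then*

$$
\mathrm{TV}(p_\theta,p^*)\le C\big(m^2\Lambda\mathcal L(\theta)/\pi_{\min}\big)^{1/3}.
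$$

## 6 Strong Convexity and Convergence at Every Overlap

### 6.1 Hessian Analysis and Optimization

**Theorem 6.1 (Hessian versus Fisher Information).** *For every $\theta^*$ and every noise level,*

$$
\nabla^2\mathcal L(\theta^*)\succeq\frac{\pi_{\min}^2}{\Gamma_m\Lambda}\,\mathcal I .
$$

*The shared-covariance value of $\Gamma_m$ applies when the target covariances coincide, even if their factors are trained separately.*

Both quadratic forms pull back under any smooth parametrization of the means and factors. The theorem therefore covers tied parameters and trained encoders $A_k$.

**Corollary 6.2 (Local Linear Convergence).** *Suppose that the factors are vectors, every $U_l^*\ne0$, and the target modes are distinct. Set*

$$
\alpha=\frac{\pi_{\min}^2\lambda_{\min}(\mathcal I)}{2\Gamma_m\Lambda},\qquad\beta=2\|\nabla^2\mathcal L(\theta^*)\|_{\mathrm{op}} .
$$

*Then $\alpha>0$. In a ball around $\theta^*$, gradient descent with step $2/(\alpha+\beta)$ contracts the distance to $\theta^*$ by a factor of at most $(\beta-\alpha)/(\beta+\alpha)$ per step. Moreover, every eigenvalue of $\mathcal I^{-1}\nabla^2\mathcal L(\theta^*)$ is at least $\pi_{\min}^2/(\Gamma_m\Lambda)$.*

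Positive definiteness alone follows from first-order identifiability. The new content is the uniform comparison with $\mathcal I$. In particular, the linearized natural-gradient flow has a decay rate that stays bounded below as modes merge, separate or become thin.

### 6.2 The Exponential Factor Is Necessary

**Theorem 6.3 (Lower Bound).** *For every sufficiently large even $m$, there is a one-dimensional target with equal weights, a shared variance and distinct means, together with a direction $v$ that moves only the means, such that*

$$
0<\Lambda\,v^\top\nabla^2\mathcal L(\theta^*)v\le e^{-m/14}\,v^\top\mathcal Iv .
$$

*In addition, $\Lambda\mathcal L(\theta^*+\tau v)\le e^{-m/14}\,\mathrm{Hel}^2(p_{\theta^*+\tau v},p^*)$ for all sufficiently small $\tau$.*

*Proof Overview.* Put half of the modes near $-a$ and half near $a$, with $a\asymp\sqrt m$. By moving their means, the left modes imitate a transfer of mass to a Gaussian at the origin. The right modes imitate a transfer from that same Gaussian. The two Gaussians at the origin cancel. Up to an exponentially small error, the result is a change of weights between two distant groups.

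For equal weights and a shared covariance, the optimal constants in Theorems 5.3 and 6.1 are thus $e^{\Theta(m)}$.

## 7 Conclusion

With trained weights, two modes already make score matching arbitrarily less sensitive than the likelihood. With frozen weights, the loss of sensitivity is bounded over all MoLR-MoG geometries and noise levels. The bound must grow exponentially with the number of modes, and the example showing this combines heavy overlap inside groups with separation between them.

**Future work and limitation.** For unequal covariances, a gap remains between $e^{\Omega(m)}$ and $e^{\mathrm{poly}(m)}$. We have not optimized the dependence on $\pi_{\min}$. Our results concern the population loss with correctly specified weights. The convergence guarantee is local, and its radius may depend on the target.

# Appendix

In Appendices A and B, $\mu_l$ and $\Sigma_l$ denote the mean and covariance of $\varphi_l$. Throughout, $Z$ is a standard Gaussian vector. We use three elementary facts.

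**(F1)** If functions $h_i$ each have at least $3/4$ of their $L^1$ norm on pairwise disjoint sets $E_i$, then $\sum_i\|h_i\|_1\le2\|\sum_ih_i\|_1$. Indeed, $\|\sum_ih_i\|_1\ge\sum_i(\int_{E_i}|h_i|-\int_{E_i^c}|h_i|)$.

**(F2)** The overlap is at least $\frac12(\int\sqrt{\varphi_i\varphi_j})^2$. For identity covariances, this equals $\frac12e^{-\|\mu_i-\mu_j\|^2/4}$. For covariances between $I/3$ and $3I$, the Gaussian formula for this integral gives the lower bound

$$
\tfrac12\exp\big(-C\|\mu_i-\mu_j\|^2-C\|\Sigma_i^{-1}-\Sigma_j^{-1}\|_F^2\big).
$$

**(F3)** Fix at most $n^2$ vectors $u$ in a nonzero subspace of dimension at most $n$. With probability at least $0.95$, a uniform unit vector $\omega$ in that subspace satisfies $|\omega^\top u|\ge cn^{-5/2}\|u\|$ for all of them. This follows by a union bound from $\Pr(|\omega^\top u|<\delta\|u\|)\le C\delta\sqrt n$.

## A Cluster Masses for a Shared Covariance

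**Lemma A.1.** *Let $h$ be a quadratic sum of at most $n$ Gaussians on $\mathbb R^d$ with identity covariance. Let $R(x)$ be the distance from $x$ to the nearest mean. Then*

$$
|h(x)|\le2^{9n}\pi^{-d/2}e^{-R(x)^2/4}\|h\|_1 .
$$

*Proof.* Fix $x$, put $R=R(x)$, and define

$$
M(v)=\mathbb E\big[h(x+\sqrt vZ)\,e^{v\|Z\|^2/2}\big].
$$

Then $M(0)=h(x)$. Writing the expectation as an integral gives $|M(v)|\le\pi^{-d/2}\|h\|_1$ for $v\in[1/2,1]$.

As a function of $y$, $h(x+y)e^{\|y\|^2/2}$ is a sum of quadratics times $e^{y^\top(\mu_l-x)}$. Hence $M(v)$ is a sum of quadratics in $v$ times $e^{v\|\mu_l-x\|^2/2}$. With $N=3n$, we obtain

$$
a_j:=M\Big(\frac j{2N}\Big)e^{-jR^2/(4N)}=\sum_lP_l(j)\,z_l^{-j},\qquad\deg P_l\le2,\quad0<z_l\le1 .
$$

Let $\Pi(X)=\prod_l(1-z_lX)^3$, and let $T$ be the Taylor polynomial of $1/\Pi$ of degree $N-1$. Then

$$
\Pi T=1-\sum_{j=N}^{2N-1}b_jX^j .
$$

The coefficients of $1/\Pi$ are dominated by those of $(1-X)^{-N}$, so $\sum_j|b_j|\le2^N\binom{2N-1}N\le8^N$. Since $\Pi T$ vanishes to order at least three at every $1/z_l$, we have $a_0=\sum_jb_ja_j$. Each $a_j$ in this sum has modulus at most $\pi^{-d/2}e^{-R^2/4}\|h\|_1$. ∎

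*Proof of Theorem 4.1(1).* An affine change of variables makes the covariance $I$. If all means coincide, there is one cluster and the claim is trivial. Otherwise, integrate out the directions orthogonal to the span of the means. This preserves the form of the sum, its masses and its overlaps, and does not increase $\|g\|_1$. We may therefore assume $d\le n$.

Apply Lemma A.1 to $g_S$. Since $\int e^{-R(x)^2/8}dx\le n(8\pi)^{d/2}$,

$$
\int_{R(x)\ge9\sqrt n}|g_S|\le2^{9n}\,n\,8^{d/2}e^{-81n/8}\|g_S\|_1\le\tfrac14\|g_S\|_1 .
$$

By (F2), means in different $e^{-82n}$-clusters are more than $18\sqrt n$ apart. Now (F1) gives $\sum_S\|g_S\|_1\le2\|g\|_1$. ∎

## B Cluster Masses for General Covariances

An *$n$-sum* is a real linear combination of at most $n$ Gaussian densities. On the line, we write $v_l$ for their variances and call the sum *regular* if every $v_l\in[1/3,3]$. Let $\phi_v$ be the centered Gaussian density of variance $v$.

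### B.1 Deconvolution on the Line

Kalai et al. (2010) prove that a nonzero linear combination of $n$ univariate Gaussians with distinct variances has at most $2(n-1)$ real zeros. Sign changes persist under small perturbations of the variances. Hence every $n$-sum on the line has at most $2(n-1)$ sign changes.

**Lemma B.1.** *If $g$ is an $n$-sum on the line with all variances at least $v$, then $\|g\|_1\le e^{Cn}\|g*\phi_v\|_1$.*

*Proof.* Rescale so that $v=2/3$. Write $g=g_0*\phi_{1/3}$, where $g_0$ is an $n$-sum, and set $\varepsilon=\|g*\phi_v\|_1=\|g_0*\phi_1\|_1$. Let $z_1,\dots,z_N$ be the sign changes of $g_0$, so $N\le2n$. If $N=0$, then $\|g\|_1=\varepsilon$. Otherwise, define

$$
b(x)=\operatorname{erf}\big(x/\sqrt{2N}\big),\qquad \Psi_j(x)=\prod_{i\le j}b(x-z_i),\quad0\le j\le N .
$$

For independent $X_1,\dots,X_N\sim\mathcal N(x,N)$, we have $\Psi_j(x)=\mathbb E\prod_{i\le j}\operatorname{sign}(X_i-z_i)$. The sample mean has law $\mathcal N(x,1)$ and is sufficient for $x$. Conditioning on it gives $\Psi_j=\chi_j*\phi_1$ with $|\chi_j|\le1$. Therefore $|\int\Psi_jg_0|\le\varepsilon$. Since $\Psi_Ng_0$ has constant sign, also $\int|\Psi_Ng_0|\le\varepsilon$.

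Put $\psi_0=\operatorname{sign}(g)*\phi_{1/3}$, so that $\|g\|_1=\int\psi_0g_0$. Define

$$
\psi_j(x)=\frac{\psi_{j-1}(x)-\psi_{j-1}(z_j)}{b(x-z_j)},\qquad\text{so that}\qquad
\psi_0=\sum_{j<N}\psi_j(z_{j+1})\Psi_j+\psi_N\Psi_N .
$$

The only real zero of $\operatorname{erf}$ is a simple zero at $0$, and $\operatorname{erf}$ tends to $\pm1$ uniformly at the ends of any horizontal strip. So for a small absolute $c$, the function $b$ has no other zero in $|\operatorname{Im}x|\le c\sqrt N$, and $|b|$ is bounded below on the boundary by an absolute constant.

On this strip $|\psi_0|\le e^{CN}$, and each $\psi_j$ is bounded and holomorphic. The maximum principle gives $\sup|\psi_j|\le C\sup|\psi_{j-1}|$. Integrating the expansion of $\psi_0$ against $g_0$ yields $\|g\|_1\le(N+1)e^{CN}\varepsilon$. ∎

### B.2 Local Frequencies and Tails

The next lemma says that a sum can be nearly constant on a disc only if one of its terms varies slowly there.

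**Lemma B.2.** *Let $H=\sum_{l\le n}c_le^{Q_l}$, where $c_l\in\mathbb C$ and the $Q_l$ are complex polynomials of degree at most two with $|Q_l''|\le3$. If $|H(\zeta)-1|\le1/2$ for $|\zeta|\le1/60$, then $\min_l|Q_l'(0)|\le Cn^{7/2}$.*

*Proof.* By passing to a subfamily, assume the $e^{Q_l}$ are linearly independent. The Wronskian of the first $j$ of them is $W_j=P_je^{Q_1+\dots+Q_j}$, where $P_j$ is a nonzero polynomial of degree at most $j(j-1)/2$. Set $P_0=W_0=1$ and

$$
\ell_j=Q_j'+\frac{P_j'}{P_j}-\frac{P_{j-1}'}{P_{j-1}},\qquad u_0=H,\qquad u_j=u_{j-1}'-\ell_ju_{j-1}.
$$

Then $u_n=0$, by the classical Frobenius factorization. Indeed, the monic operator of order $j-1$ that kills the first $j-1$ exponentials maps $e^{Q_j}$ to $W_j/W_{j-1}$, and $\partial-\ell_j$ kills this quotient.

The $P_j$ have at most $n^3$ zeros in total. So $\{|\zeta|<1/120\}$ contains a disc of radius $2\rho$, with $\rho=cn^{-3/2}$, that avoids all of them. Let $\mathbb D_j$ be the concentric disc of radius $\rho(1-j/n)$, and put $M=2n^2/\rho$. On $\mathbb D_0$ we have $|\ell_j-Q_j'(0)|\le M$. Cauchy's estimate also gives $|H'/H|\le1/\rho$ there.

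Suppose that $|Q_j'(0)|\ge4M$ for all $j$. We claim that, for $j<n$, the function $u_j$ has no zero on $\mathbb D_j$ and satisfies $|u_j'/u_j|\le(1+jn)/\rho\le M$ there. This holds for $j=0$. If it holds for $j-1$, then on $\mathbb D_{j-1}$,

$$
\frac{u_j}{u_{j-1}}=\frac{u_{j-1}'}{u_{j-1}}-\ell_j=-Q_j'(0)(1+\epsilon_j),\qquad|\epsilon_j|\le\tfrac12 .
$$

So $u_j$ has no zero on $\mathbb D_{j-1}$. Cauchy's estimate gives $|\epsilon_j'/(1+\epsilon_j)|\le n/\rho$ on $\mathbb D_j$, which completes the induction. The same display with $j=n$ contradicts $u_n=0$. ∎

**Lemma B.3.** *Let $F$ be a regular $n$-sum with $F(0)=1$ and $|F(x)|\le e^{|x|}$ on $\mathbb R$. For every $w\in\mathbb C$, there are $z,\lambda\in\mathbb C$ such that*

$$
w=z-\bar\lambda/24,\qquad|z|+|\lambda|\le C(|w|+\sqrt n),\qquad|F(z)|\ge e^{-12|w|^2},
$$

*and $H(\zeta)=F(z+\zeta)e^{-\lambda\zeta}/F(z)$ satisfies $|H-1|\le1/4$ for $|\zeta|\le1/60$.*

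*Proof.* The $n$-sum $F(x)e^{-x^2/2}$ has variances at least $1/4$ and $L^1$ norm at most $C$. Write it as $u*\phi_{1/8}$. Lemma B.1 gives $\|u\|_1\le e^{Cn}$, so $|F(z)|\le e^{Cn+5|z|^2}$ on $\mathbb C$.

Let $z$ maximize $|F(z)|e^{-12|z-w|^2}$, and put $\lambda=24\,\overline{(z-w)}$. Comparison with the origin gives $|F(z)|\ge e^{-12|w|^2}$ and $|z|^2\le Cn+24|w|^2$. Maximality gives $|H(\zeta)|\le e^{12|\zeta|^2}$. Since $H(0)=1$, the Schwarz lemma on $|\zeta|\le1/4$ gives $|H(\zeta)-1|\le13|\zeta|$. ∎

**Lemma B.4.** *Let $F$ be a regular $n$-sum.*

1. *At least $0.9$ of its $L^1$ norm lies within distance $Cn^{7/2}$ of its means.*
2. *$\|F\|_1\le e^{Cn^{7/2}}\|F\|_\infty$.*
3. *$\|F'\|_1\le C\sqrt n\,\|F\|_1$.*

*Proof.* Assume $F\ne0$, and let $R(x)$ be the distance to the nearest mean. Translate a maximizer of $|F|e^R$ to the origin, and normalize $F(0)=1$. Then $|F(x)|\le e^{R(0)-R(x)}\le e^{|x|}$.

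Apply Lemma B.3 with $w=0$, followed by Lemma B.2. For some $l$ we get $|(z-\mu_l)/v_l+\lambda|\le Cn^{7/2}$, with $|z|+|\lambda|\le C\sqrt n$. Hence $R(0)\le Cn^{7/2}$ and

$$
|F(x)|\le e^{Cn^{7/2}-R(x)}\|F\|_\infty .
$$

Integration proves (2). Next, write $F=u*\phi_{1/6}$. Lemma B.1 gives $\|u\|_1\le e^{Cn}\|F\|_1$, so $\|F\|_\infty\le e^{Cn}\|F\|_1$. Together with the display, this proves (1).

For (3), fix a Schwartz function $k$ with $\hat k=1$ on $[-1,1]$. For $L\ge1$, put $k_L(x)=Lk(Lx)$ and $\psi=\phi_{1/6}'-\phi_{1/6}'*k_L$. The transform $\hat\psi$ has Gaussian decay and vanishes on $[-L,L]$. Thus

$$
\|\psi\|_1\le C(\|\hat\psi\|_2+\|\hat\psi'\|_2)\le Ce^{-cL^2}.
$$

Since $F'=F*k_L'+u*\psi$, choosing $L=C\sqrt n$ proves (3). ∎

### B.3 Splitting at a Variance Gap

**Lemma B.5.** *Let $g=g_A+g_B$ be an $n$-sum on the line, with $v_l\le v$ for $l\in A$ and $v_l\ge(1+1/n)v$ for $l\in B$. Then*

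$$
\|g_A\|_1+\|g_B\|_1\le e^{Cn^{11}}\|g\|_1 .
$$

*Proof.* Rescale so that $v=1$, and assume that both parts are nonzero. It suffices to prove the claim for $g(x)e^{-(x-y)^2/2}$ for each $y$, and then integrate over $y$. This multiplication replaces $v_l$ by $v_l/(1+v_l)$. We may therefore assume that the variances are at most $1/2$ on $A$ and lie in $[\frac12+\frac1{6n},1]$ on $B$.

The sums $F_A=g_A*\phi_{1/2}$ and $F_B=g_B*\phi_{1/2}$ are regular. Let $Q_l$ be the exponents of their Gaussians. For $a\in A$ and $b\in B$, we have $|Q_a''-Q_b''|\ge1/(7n)$. Lemmas B.1 and B.4(2) give

$$
\|g_B\|_1\le e^{Cn^{7/2}}\|F_B\|_\infty .
$$

Translate and normalize so that $F_B(0)=\|F_B\|_\infty=1$. It remains to show that $\varepsilon=\|g\|_1\ge e^{-Cn^{11}}$.

Let $R=C_1n^{11/2}$, and suppose that $\varepsilon\le e^{-C_2R^2}$, with $C_1,C_2$ large. For $|w|\le R$, take $z,\lambda,H$ from Lemma B.3 applied to $F_B$. We have $|F_A(\xi)+F_B(\xi)|\le\varepsilon e^{|\xi|^2}$ on $\mathbb C$. By the bounds in that lemma, the function

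$$
-F_A(z+\zeta)e^{-\lambda\zeta}/F_B(z)
$$

is within $1/4$ of $H$ for $|\zeta|\le1/60$. Lemma B.2 applies to both functions. It gives $a\in A$ and $b\in B$ with

$$
|Q_a'(z)-\lambda|\le Cn^{7/2},\qquad|Q_b'(z)-\lambda|\le Cn^{7/2}.
$$

So $z$ is within $Cn^{9/2}$ of the root $z_{ab}$ of the affine function $Q_a'-Q_b'$. Consequently, $w=z-\bar\lambda/24$ is within $Cn^{9/2}$ of $z_{ab}-\overline{Q_a'(z_{ab})}/24$.

The disc $|w|\le R$ is thus covered by $n^2$ discs of radius $Cn^{9/2}$, where $C$ does not depend on $C_1$. Comparing areas gives a contradiction for large $C_1$. ∎

### B.4 Splitting at a Frobenius Gap

**Lemma B.6.** *Let $g$ be an $n$-sum on $\mathbb R^d$ with $I/3\preceq\Sigma_l\preceq3I$. Partition its indices into blocks $T$. Suppose that $\|\Sigma_a^{-1}-\Sigma_b^{-1}\|_F\ge C_3n^{11}$ whenever $a$ and $b$ lie in different blocks, where $C_3$ is a large absolute constant. Then $\sum_T\|g_T\|_1\le2\|g\|_1$.*

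*Proof.* For a pair $a,b$ in different blocks, write

$$
\Delta(x)=\nabla\log\frac{\varphi_a(x)}{\varphi_b(x)}=Mx+\Delta(0),\qquad\Phi=\|M\|_F .
$$

The matrix $M$ is symmetric, $\|M\|_{\mathrm{op}}\le3$, and $\Phi\ge C_3n^{11}$. Let $\delta=cn^{-5/2}$ with $c$ small. Call $x$ *good* if $\|\Delta(x)\|>\delta\Phi$ for every such pair.

**Step 1: most of the mass is on good points.** Applying Lemma B.4(3) on parallel lines gives $\|u^\top\nabla g_T\|_1\le C\sqrt n\,\|u\|\|g_T\|_1$. Averaging over $u=MZ$ yields

$$
\int\|M\nabla g_T\|\le C\sqrt n\,\Phi\|g_T\|_1 .
$$

Fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The bounded vector field $V=\chi(\|\Delta\|/(\delta\Phi))\,M\Delta$ satisfies

$$
\operatorname{div}V\ge\Phi^2\,\mathbf 1\{\|\Delta\|\le\delta\Phi\}-C .
$$

Integration by parts gives $\int|g_T|\operatorname{div}V\le2\delta\Phi\int\|M\nabla g_T\|$. Hence

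$$
\int_{\|\Delta\|\le\delta\Phi}|g_T|\le C\big(\delta\sqrt n+\Phi^{-2}\big)\|g_T\|_1 .
$$

Summing over pairs shows that good points carry at least $0.9$ of $\|g_T\|_1$.

**Step 2: each block is concentrated where it is active.** Put $\sigma=\delta/4$. Given $x$, draw $y=x+\sigma Z$. Then draw a uniform unit vector $\omega$ in the span of the vectors $\nabla\log\varphi_l(y)$. The conditional law of $\omega$ depends only on $y$. Call an index $l$ *active* if

$$
\Big|\omega^\top\Big(\nabla\log\varphi_l(x)+\frac{y-x}{\sigma^2}\Big)\Big|\le\frac{C_4n^{7/2}}\sigma ,
$$

and call a block active if it contains an active index.

Fix $y$ and $\omega$. On each line parallel to $\omega$, the function $x\mapsto g_T(x)\mathcal N(y;x,\sigma^2I)$ is an $n$-sum with variances in $[\sigma^2/2,\sigma^2]$. The left side above is the distance to its $l$-th mean divided by its $l$-th variance. Apply Lemma B.4(1) after rescaling by $\sigma$, and integrate over the lines, $\omega$ and $y$. For large $C_4$,

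$$
\int|g_T(x)|\Pr(T\text{ is inactive}\mid x)\,dx\le0.1\|g_T\|_1 .
$$

**Step 3: at a good point, two blocks are rarely active together.** We have $\mathbb E\|MZ\|^2=\Phi^2$ and $\operatorname{Var}\|MZ\|^2\le18\Phi^2$. By Chebyshev's inequality, with probability at least $0.95$ all pairs satisfy $\|MZ\|\le2\Phi$.

For good $x$, this implies $\|\Delta(y)-\Delta(x)\|\le\|\Delta(x)\|/2$. The span in Step 2 contains $\Delta(y)$, so the projection of $\Delta(x)$ onto it has length at least $\delta\Phi/2$. By (F3), with total probability at least $0.9$, all pairs satisfy

$$
|\omega^\top\Delta(x)|\ge cn^{-5/2}\delta\Phi>2C_4n^{7/2}/\sigma ,
$$

where the last inequality holds for large $C_3$. On this event at most one block is active, and so

$$
\sum_T|g_T(x)|\le|g(x)|+2\sum_T|g_T(x)|\,\mathbf 1\{T\text{ is inactive}\}.
$$

Take expectations and integrate over good $x$. Steps 1 and 2 give

$$
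0.81\sum_T\|g_T\|_1\le\|g\|_1+0.2\sum_T\|g_T\|_1 ,
$$

which proves the lemma. ∎

### B.5 Proof of Theorem 4.1(2)

Assume first that the coefficients $q_l$ are constants.

**Spectral gaps.** On a line with unit direction $\omega$, the density $\varphi_l$ is a multiple of a Gaussian of variance $v_l(\omega)=1/(\omega^\top\Sigma_l^{-1}\omega)$. This variance is the same for all parallel lines.

Start with all indices in one group. Split a group whenever, for some $\omega$, two consecutive values of its $v_l(\omega)$ have ratio at least $1+1/n$. There are at most $n-1$ splits. By Lemma B.5 and Fubini's theorem, the final groups $G$ satisfy

$$
\sum_G\|g_G\|_1\le e^{Cn^{12}}\|g\|_1 .
$$

Inside a final group, $v_i(\omega)\le e\,v_j(\omega)$ for all $i,j,\omega$. After whitening by one member of the group, we have $I/3\preceq\Sigma_l\preceq3I$ on $G$. This changes no mass, overlap or $L^1$ norm.

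**Frobenius gaps.** Inside $G$, join $i$ and $j$ if $\|\Sigma_i^{-1}-\Sigma_j^{-1}\|_F<C_3n^{11}$, and let the blocks $T$ be the connected components. Lemma B.6 gives $\sum_T\|g_T\|_1\le2\|g_G\|_1$. Within a block, these Frobenius distances are at most $C_3n^{12}$.

**Gaps between means.** Inside $T$, join $i$ and $j$ if $\|\mu_i-\mu_j\|\le C_5n^6$, and call the connected components $P$. By (F3), there is a unit direction along which means in different components are at least $cC_5n^{7/2}$ apart. The marginals of the $g_P$ along this direction are regular $n$-sums. For large $C_5$, Lemma B.4(1) and (F1) give $\sum_P|\int g_P|\le2\|g_T\|_1$.

By (F2), every pair joined in the last step has overlap at least $e^{-Cn^{24}}$. So each $e^{-Cn^{24}}$-cluster is a union of sets $P$. Combining the three steps proves the theorem for constant coefficients.

**Quadratic coefficients.** Let $c_l=\int q_l\varphi_l$. For small $\tau>0$, let $\varphi_{l,\tau}$ be the Gaussian density proportional to $\varphi_le^{\tau q_l}$. Then

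$$
c_l\varphi_l+\frac{\varphi_{l,\tau}-\varphi_l}\tau\longrightarrow q_l\varphi_l\quad\text{in }L^1 ,
$$

and the left side has mass $c_l$. Apply the constant-coefficient result to these $2n$ Gaussians, and call its threshold $\eta$. For small $\tau$, any two of them with overlap at least $\eta$ come from original Gaussians with overlap at least $\eta/2$. The bound therefore holds for the masses of the original $\eta/2$-clusters. Letting $\tau\to0$ and enlarging $C$ finishes the proof. ∎

## C Proofs of the Error Bounds

*Proof of Lemma 5.1.* The first step is the usual comparison of overlapping components, as in Madras and Randall (2002). Write $\eta=\eta_n$. Both $f$ and $\nabla f$ grow at most polynomially. Let $t_l$ and $\sigma_l^2$ be the mean and variance of $f$ under $\varphi_l$. The Gaussian Poincaré inequality gives

$$
V:=\sum_lw_l\sigma_l^2\le\Lambda\int\|\nabla f\|^2\bar p .
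$$

If $i$ and $j$ are joined, the triangle inequality in $L^2(\min(\varphi_i,\varphi_j))$ gives $\sqrt\eta\,|t_i-t_j|\le\sigma_i+\sigma_j$. In each cluster $S$, choose one index and denote its value $t_l$ by $t_S$. Summing along a simple path gives $|t_l-t_S|^2\le4nV/(\eta w_{\min})$ for all $l\in S$. Therefore

$$
V':=\sum_S\sum_{l\in S}w_l\int(f-t_S)^2\varphi_l\le\frac{5nV}{\eta w_{\min}}. \tag{1}
$$

Now consider the quadratic sum

$$
h=g-\sum_S\sum_{l\in S}w_lt_S\varphi_l .
$$

As a function, it equals $\sum_S\sum_{l\in S}w_l(f-t_S)\varphi_l$, so $\|h\|_1\le\sqrt{V'}$. As a quadratic sum, it has cluster masses $-w_St_S$, where $w_S=\sum_{l\in S}w_l$. Theorem 4.1 gives $\sum_Sw_S|t_S|\le B_n\sqrt{V'}$. Hence

$$
\int f^2\bar p\le2V'+2\sum_Sw_St_S^2\le\frac{4B_n^2V'}{w_{\min}} .
$$

Together with (1), this proves the lemma. ∎

The next two proofs use a crude counterpart of Theorem 4.1. For constant coefficients $h=\sum_{l\le n}c_l\varphi_l$ and any $\eta$, the $\eta$-clusters satisfy

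$$
\sum_S\Big|\int h_S\Big|\le\|h\|_1+2n\eta\sum_l|c_l| . \tag{2}
$$

To see this, assign each $x$ to a cluster that contains a largest $\varphi_l(x)$. Each $\varphi_l$ puts mass at most $n\eta$ outside the region assigned to its own cluster. Integrating $h$ over these regions gives (2).

*Proof of Theorem 5.3.* Use the $n=2m$ Gaussians of both models, with

$$
\bar p=\frac{p^*+p_\theta}2,\qquad g=\frac{p^*-p_\theta}2,\qquad w_{\min}=\frac{\pi_{\min}}2 .
$$

Every $\eta_n$-cluster of $g$ has mass zero. Under Assumption 5.2(a), this is because $\varphi_l$ and $\varphi_l^*$ lie in the same cluster. Under (b), the masses are integer multiples of $1/(2m)$ that sum to zero. By (2), their absolute values sum to at most $0.99/m+4m\eta_n<1/m$, so they all vanish.

For $f=g/\bar p$, we have

$$
\int f^2\bar p=\frac12\int\frac{(p^*-p_\theta)^2}{p^*+p_\theta}\ge\frac12\mathrm{Hel}^2(p_\theta,p^*)
$$

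and

$$
\int\|\nabla f\|^2\bar p=\int\frac{2(p^*p_\theta)^2}{(p^*+p_\theta)^3}\,\|\nabla\log p^*-\nabla\log p_\theta\|^2\le\frac12\mathcal L(\theta).
$$

Lemma 5.1 completes the proof. ∎

*Proof of Proposition 5.4.* Keep the same $\bar p$, $g$ and $f$, and use any threshold $\eta\le1/2$. The cluster masses of $g$ vanish, and the derivation of (1) is unchanged. Since $|f|\le1$, the function $h$ from Lemma 5.1 has constant coefficients of total absolute value at most $2$. By (1) and (2),

$$
\mathrm{TV}(p_\theta,p^*)=\|g\|_1\le\|h\|_1+\sum_Sw_S|t_S|\le2\sqrt{\frac{10m\Lambda\mathcal L(\theta)}{\eta\pi_{\min}}}+8m\eta .
$$

Choose $\eta=(\Lambda\mathcal L(\theta)/(m\pi_{\min}))^{1/3}$. If this number is zero or exceeds $1/2$, the claim is trivial. ∎

## D Proofs for the Hessian

*Proof of Theorem 6.1.* For a direction $v$, let $g=\partial_vp_\theta|_{\theta^*}$ and $f=g/p^*$. Since the weights are frozen, $g=\sum_l\pi_l\,\partial_v\varphi_l$ is a quadratic sum in which every term has mass zero.

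The score and its parameter derivatives grow polynomially in $x$, locally uniformly in $\theta$. So $\mathcal L$ is smooth and can be differentiated under the integral. Its residual vanishes at $\theta^*$, which gives

$$
v^\top\nabla^2\mathcal L(\theta^*)v=2\int\|\nabla f\|^2p^*,\qquad v^\top\mathcal Iv=\int f^2p^* . \tag{3}
$$

Apply Lemma 5.1 with $\bar p=p^*$. ∎

*Proof of Corollary 6.2.* Suppose that $v^\top\mathcal Iv=0$. Then $g=0$. Distinct Gaussians are linearly independent over polynomials, as one sees by comparing growth rates along a generic line. So the derivative in direction $v$ of each mean and covariance vanishes. For a nonzero vector $U$, the map $\dot U\mapsto U\dot U^\top+\dot UU^\top$ is injective. Hence $v=0$, and $\mathcal I\succ0$.

By Theorem 6.1 and continuity, $\alpha I\preceq\nabla^2\mathcal L\preceq\beta I$ on a ball around $\theta^*$. The gradient step fixes $\theta^*$, and its Jacobian has norm at most $(\beta-\alpha)/(\beta+\alpha)$ on this ball. The last assertion restates Theorem 6.1. ∎

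*Proof of Theorem 6.3.* Rescale so that the shared variance is $\Lambda=1$. Let $J=m/2$ and $a=\sqrt{0.3J}$, and write

$$
\phi=\phi_1,\qquad\phi_\pm(x)=\phi(x\mp a),\qquad p=\tfrac12(\phi_++\phi_-)=e^{-a^2/2}\phi(x)\cosh(ax).
$$

**The limiting perturbation.** With the probabilists' Hermite polynomials $\mathrm{He}_j$,

$$
\phi(x)=\phi_\pm(x)\sum_{j\ge0}\frac{(\mp a)^j}{j!}\mathrm{He}_j(x\mp a).
$$

Let $E_\pm$ be the part of this series with $j>J$. Then $g_\pm=\phi-\phi_\pm-E_\pm\phi_\pm$ is a linear combination of $\phi_\pm',\dots,\phi_\pm^{(J)}$. Put $g=(g_--g_+)/2$ and $r_\pm=\phi_\pm/(2p)$. The two copies of $\phi$ cancel, leaving

$$
f:=g/p=\tanh(ax)+r_+E_+-r_-E_- .
$$

The formula for $p$ gives $\int\operatorname{sech}^2(ax)\,p\le e^{-a^2/2}$. Thus

$$
\int\tanh^2(ax)\,p\ge1-e^{-0.15J},\qquad\int\Big(\frac d{dx}\tanh(ax)\Big)^2p\le0.3Je^{-0.15J}.
$$

For the remainders, we use $r_\pm^2p\le\phi_\pm/2$, $|r_\pm'|\le2ar_\pm$ and Hermite orthogonality. For $j>J$, we have $a^{2j}/j!\le(0.3e)^j\le e^{-0.2j}$. Therefore

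$$
\int\Big[(r_\pm E_\pm)^2+\big((r_\pm E_\pm)'\big)^2\Big]p\le\sum_{j>J}(1+j+4a^2)\frac{a^{2j}}{j!}\le CJe^{-0.2J}.
$$

For large $m$, it follows that

$$
\int f^2p\ge\frac12,\qquad\int(f')^2p\le Cme^{-0.075m}. \tag{4}
$$

**Realization with distinct means.** Let $p_\varepsilon$ be the equal-weight mixture with means $\pm a+i\varepsilon$, for $0\le i<J$. Its derivatives with respect to the means span the functions $\phi'(x\mp a-i\varepsilon)$. Normalized finite differences of these functions converge to $\phi_\pm',\dots,\phi_\pm^{(J)}$. So there are directions $v_\varepsilon$ whose density derivatives $g_\varepsilon$ converge pointwise to $g$, together with their $x$-derivatives.

For fixed $m$ and all small $\varepsilon$, the functions $|g_\varepsilon|$, $|g_\varepsilon'|$ and $|p_\varepsilon'|$ are at most $C_me^{C_m|x|}\phi(x)$, while $p_\varepsilon\ge C_m^{-1}e^{-C_m|x|}\phi(x)$. By dominated convergence, the two integrals in (4), computed for $g_\varepsilon/p_\varepsilon$ under $p_\varepsilon$, converge to those for $f$ under $p$.

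Fix a sufficiently small $\varepsilon$, and take $p^*=p_\varepsilon$ and $v=v_\varepsilon$. Since $0.075>1/14$, equations (3) and (4) give the Hessian upper bound for large $m$. Positivity follows from Theorem 6.1. Finally, Taylor expansion and Fatou's lemma give

$$
\lim_{\tau\to0}\frac{\mathcal L(\theta^*+\tau v)}{\tau^2}=\frac12v^\top\nabla^2\mathcal L(\theta^*)v,\qquad
\liminf_{\tau\to0}\frac{\mathrm{Hel}^2(p_{\theta^*+\tau v},p^*)}{\tau^2}\ge\frac14v^\top\mathcal Iv .
$$

The slack between $0.075$ and $1/14$ absorbs the constants, which proves the Hellinger bound. ∎
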